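# Calculating the Minimal Discrepancy of Multiclass Classifiers Exactly from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal discrepancy is the best combination of unfairness and error that is consistent with a classifier's label proportions in each of $n$ sub-populations. For two labels, it was known how to calculate it up to a tolerance. For more labels, only bounds with no guaranteed gap were available. We show that for any fixed number $k$ of labels, the problem reduces to $O(n^{k(k-1)})$ candidate solutions and can be solved exactly in polynomial time. For two labels, the running time is nearly quadratic in $n$. We further show that under the Exponential Time Hypothesis, an exponent of order $k^2$ is necessary, even if only one sub-population has an unknown confusion matrix. Lastly, we provide linear-programming bounds with a guaranteed relative error.

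**Keywords:** Equalized odds, fairness auditing, label proportions, multiclass classifiers, computational complexity

## 1. Introduction

An auditor often has to assess a classifier without seeing its individual predictions. Suppose that a hospital network assigns patients to one of five diagnoses using a proprietary system, and publishes the frequency of each diagnosis in each district. The true frequencies are known from a registry. Do these numbers prove that the system is unfair or inaccurate, and to what extent?

Sabato and Yom-Tov (2020) and Sabato, Treister and Yom-Tov (2024) formalized this question using the *minimal discrepancy*, $\mathrm{mindisc}_\beta$. This is the smallest value of $\beta\cdot\mathrm{unfairness}+(1-\beta)\cdot\mathrm{error}$ among classifiers with the published frequencies. Calculating it requires a non-convex minimization over an unobserved baseline confusion matrix.

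The main theorem of Sabato et al. (2024, Theorem 3) concerns two labels. It restricts the optimal baseline to finitely many points and line segments, and the segments are then searched on a grid. For more labels, that work and its successor (Sabato et al., 2025) provide a relaxation and a local search, and leave efficient exact calculation open. A large value found by a local search is not evidence against the classifier, since a better explanation of the data might exist.

In this work, we replace the segments by a finite set and remove the restriction to two labels. Let $n$ be the number of sub-populations, $k$ the number of labels, and $L$ the bit length of the input numbers.

- For every $k$, an optimal baseline belongs to a computable set of $O_k(n^{k(k-1)})$ matrices, and $\mathrm{mindisc}_\beta$ can be calculated exactly in time $O_k(n^{k(k-1)+1}L^2)$ (Theorem 2). For $k=2$, time $O(n^2\log n\cdot L^2)$ suffices (Theorem 3).
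- The exponent is optimal up to a constant factor under the Exponential Time Hypothesis (Theorem 4).
- A lower bound within a factor of $1+\epsilon$ can be obtained from a number of linear programs that is bounded in terms of $k$, $\epsilon$ and $\log(1/\mathrm{mindisc}_\beta)$ alone. A factor of $2(k^2+1)$ can be obtained in time polynomial also in $k$ (Theorem 5), whereas a constant factor cannot, unless $\mathrm P=\mathrm{NP}$ (Proposition 6).

**Paper structure.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 derives the exact algorithms, Section 5 gives the running-time lower bound, and Section 6 studies approximation. Section 7 discusses the results. Longer proofs appear in the appendices.

## 2. Related work

Equalized odds was introduced by Hardt et al. (2016). The unfairness measure studied here, later named Disparate Conditional Prediction, is due to Sabato and Yom-Tov (2020). Its multiclass version is due to Sabato et al. (2024, 2025). We are not aware of a previous polynomial-time algorithm or relative-error guarantee for $\mathrm{mindisc}_\beta$ with $k\ge3$.

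Several of our tools have precedents. Enumerating sign patterns has been used for other bilinear problems with few shared variables, including nonnegative matrix factorization (Arora et al., 2012) and pooling (Boland et al., 2017). We use the algorithms of Basu et al. (2006) for this step. Our running-time lower bound distributes a formula over a small pattern, as in Marx (2010), and checks consistency using digits of sums, as in Pătraşcu and Williams (2010). Bisection on a maximum of ratios is standard in fractional programming, and geometric grids have been used for sums of ratios (e.g., Mittal and Schulz, 2013).

## 3. Preliminaries

Let $\mathcal Y=\{0,\ldots,k-1\}$ be the labels and $\mathcal G$ a set of $n\ge 2$ sub-populations, called *regions*. Region $g$ has weight $w_g>0$, true label proportions $\pi_g$, and predicted label proportions $\hat p_g$. These are the Inputs. Write $\mu_g:=w_g\pi_g$ and $\nu_g:=w_g\hat p_g$. For running times, we assume that $\beta$ and all entries of $\mu_g,\nu_g$ are rationals with a common denominator of at most $2^L$. In particular, $n\le2^L$. The notation $O_k$ hides factors that depend only on $k$.

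A classifier is described by the tables $J_g^{yz}=\mathbb P[G=g,Y=y,\hat Y=z]$. Tables are *consistent* if each $J_g$ is nonnegative, with row sums $\mu_g$ and column sums $\nu_g$. Their error is $\mathrm{error}(J)=\sum_g\sum_{y\ne z}J_g^{yz}$.

A *baseline* is a matrix $B$ in $\mathcal M_\Delta$, the set of $k\times k$ matrices whose rows are probability vectors. Unfairness is defined by writing the prediction distribution for each region $g$ and true label $y$ as a mixture of row $y$ of $B$ and an arbitrary nuisance distribution. It is the least total mass of the nuisance components, over all baselines and such mixtures. The baseline component can have mass $m_g^y\ge0$ exactly when $m_g^yB^{yz}\le J_g^{yz}$ for all $z$. Hence

$$
\mathrm{mindisc}_\beta=\min_{B,J,m}\ \beta\sum_{g,y}(\mu_g^y-m_g^y)+(1-\beta)\,\mathrm{error}(J), \tag{1}
$$

where $B\in\mathcal M_\Delta$, $J$ is consistent, $m\ge0$, and $m_g^yB^{yz}\le J_g^{yz}$ for all $g,y,z$.

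Let $F(B)$ be the minimum in Eq. (1) for a fixed $B$. The feasible set of Eq. (1) is compact. Therefore $F$ is lower semicontinuous, and its minimizers form a nonempty compact set.

Define the *retained mass* of region $g$ by

$$
\rho_g(B):=\max\Big\{\sum_y m^y \;\Big|\; 0\le m\le\mu_g,\ B^Tm\le\nu_g\Big\}.
$$

For any such $m$, the vectors $\mu_g-m$ and $\nu_g-B^Tm$ are nonnegative and have equal sums. Thus $\mathrm{diag}(m)B$ can be completed to a consistent table, and for $\beta=1$ we get $F=1-\sum_g\rho_g$. Taking an optimal $m$ in the identity $B^T\mu_g-\nu_g=B^T(\mu_g-m)-(\nu_g-B^Tm)$ gives

$$
w_g-\rho_g(B)\ge\|B^T\mu_g-\nu_g\|_\infty,\qquad \rho_g(B)=w_g\iff B^T\mu_g=\nu_g. \tag{2}
$$

We use two facts from Basu et al. (2006, Chapters 7, 13 and 14). In both, the number of variables and the degrees are bounded by constants, and the coefficients are $\tau$-bit integers.

**Fact A.** A family of $s$ polynomials in $d$ variables realizes $O(s^d)$ sign vectors in $\{-,0,+\}^s$. They can be listed using $O(s^{d+1})$ arithmetic operations on integers of $O(\tau+\log s)$ bits.

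**Fact B.** A first-order formula over the reals involving a bounded number of polynomials defines a semialgebraic set with a bounded number of connected components. A point in each component can be calculated in time $O(\tau^2)$. Its coordinates are algebraic numbers of bounded degree, with descriptions of $O(\tau)$ bits. Comparisons of such numbers, and sign evaluations at such points, take time $O(\tau^2)$.

Calculating a value *exactly* means returning such an algebraic description.

## 4. Calculating the minimal discrepancy exactly

For a fixed baseline, Eq. (1) splits into one linear program per region. These programs differ only in their right-hand sides, so regions that share an optimal basis can be merged. Consequently, $F$ is piecewise rational with a degree that does not depend on $n$. We first list the algorithm and then derive it.

### 4.1 The algorithm

The objects used in Alg. 1 are defined in Section 4.2. The signs of a polynomial family $\mathcal P$ partition $\mathcal M_\Delta$ into pieces $S_\sigma$. On each piece, $F$ equals a rational function $R_\sigma$, and only a bounded set $K_\sigma$ of points needs to be examined.

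> **Algorithm 1** Calculating $\mathrm{mindisc}_\beta$ for $k$ labels
>
> **Input:** Inputs, $\beta\in[0,1]$
>
> 1. List the sign vectors $\sigma$ of $\mathcal P$ that are realized on $\mathcal M_\Delta$.
> 2. For each $\sigma$, calculate $R_\sigma$ and $K_\sigma$.
> 3. Set $\mathrm{Cand}\leftarrow\bigcup_\sigma(K_\sigma\cap S_\sigma)$.
> 4. Evaluate $F$ on $\mathrm{Cand}$ using the functions $R_\sigma$. Return the least value and a baseline that attains it.

### 4.2 A reduction to a finite set of baselines

Let $d:=k(k-1)$, and identify a matrix with unit row sums with the vector of its off-diagonal entries in $\mathbb R^d$.

Fix a baseline $B$ and a region $g$, and substitute $N=J_g-\mathrm{diag}(m)B$. The program of this region has variables $x=(m,N)\ge0$ and constraints

$$
m^y+\sum_zN^{yz}=\mu_g^y\quad(y\in\mathcal Y),\qquad
\sum_y(m^yB^{yz}+N^{yz})=\nu_g^z\quad(z\ne0).
$$

The equation for $z=0$ follows from the others. The objective is

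$$
\beta\sum_{y,z}N^{yz}+(1-\beta)\sum_{y\ne z}(m^yB^{yz}+N^{yz}).
$$

Write this program as $\min\{c(B)^Tx\mid M(B)x=h_g,\ x\ge0\}$. Neither $M$ nor $c$ depends on $g$. The program is feasible and bounded. The matrix $M(B)$ has full row rank $2k-1$, since its columns for $N$ already do. Thus there is always an optimal basic solution.

For a set $I$ of $2k-1$ columns, define

$$
D_I(B):=\det M_I(B),\qquad Q_I(B,h):=c_I(B)^T\mathrm{adj}(M_I(B))\,h .
$$

Up to sign, $Q_I$ is the determinant of $M_I$ bordered by $h$ and $c_I^T$. Only $k$ columns depend on $B$, and they do so affinely. Hence $D_I$ and $Q_I$ have degree at most $k$ in $B$.

Let $\mathcal P_g$ consist of the following polynomials in $B$, for all $I,I'$:

$$
D_I,\qquad \text{the entries of }\mathrm{adj}(M_I)h_g,\qquad Q_I(\cdot,h_g)D_{I'}-Q_{I'}(\cdot,h_g)D_I .
$$

Let $\mathcal P$ consist of $\bigcup_g\mathcal P_g$ and the $k^2$ entries of $B$. It has $O_k(n)$ members, of degree at most $2k$. For a sign vector $\sigma$ realized by some baseline, let $S_\sigma\subseteq\mathcal M_\Delta$ be the set of points that realize it.

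**Lemma 1** *Given $\sigma$, one can calculate in $O_k(n)$ operations vectors $h_{\sigma,I}$, each a sum of some of the $h_g$, such that on $S_\sigma$,*

$$
F(B)=R_\sigma(B):=\sum_{I:\,\sigma(D_I)\ne0}\frac{Q_I(B,h_{\sigma,I})}{D_I(B)}. \tag{3}
$$

**Proof** If $D_I\ne0$, the basic solution of $I$ in region $g$ is $\mathrm{adj}(M_I)h_g/D_I$, and its cost is $Q_I(\cdot,h_g)/D_I$. The signs of $\mathcal P_g$ therefore determine which sets $I$ are feasible bases, and how their costs are ordered. Let $I(g)$ be the first optimal basis in some fixed ordering. It is optimal throughout $S_\sigma$. Set $h_{\sigma,I}:=\sum_{g:I(g)=I}h_g$. Eq. (3) follows because $Q_I$ is linear in $h$. $\blacksquare$

A piece $S_\sigma$ need not be closed, and $R_\sigma$ can have infinitely many minimizers on it. We handle both issues by breaking ties lexicographically. Define

$$
Z_\sigma:=\{B\in\mathbb R^d\mid P(B)=0\text{ whenever }\sigma(P)=0,\ \ D_I(B)\ne0\text{ whenever }\sigma(D_I)\ne0\}.
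$$

Order $Z_\sigma$ by the lexicographic order of the vectors $(R_\sigma(B),B)\in\mathbb R^{d+1}$. Let $K_\sigma$ be the set of points of $Z_\sigma$ that are least in some neighborhood of themselves in $Z_\sigma$.

**Theorem 2** *For every $k\ge2$ and $\beta\in[0,1]$, the set $\mathrm{Cand}$ has $O_k(n^{k(k-1)})$ elements, and*

$$
\mathrm{mindisc}_\beta=\min_{B\in\mathrm{Cand}}F(B).
$$

*Alg. 1 calculates this value exactly in time $O_k(n^{k(k-1)+1}L^2)$.*

The proof is in Appendix A. It shows that $K_\sigma$ is countable and has a description of bounded size, and that the lexicographically first minimizer of $F$ lies in one of these sets. Zero proportions and singular baselines are allowed. The bases $I(g)$ also provide tables that attain the minimum.

### 4.3 Binary classification

For $k=2$, write $a=B^{01}$ and $b=B^{10}$. Theorem 3 of Sabato et al. (2024) states that some minimizer $(a,b)$ of $F$ lies in a set $V_0\times V_1$, or on a line $b=r_g+q_ga$ for a region with $0<\pi_g^1<1$. Here $r_g=1-\hat p_g^1/\pi_g^1$, $q_g=\pi_g^0/\pi_g^1$, the set $V_0$ is finite, and $V_1=\{0,1\}\cup\{r_g,\,r_g+q_g\mid\pi_g^1>0\}$. Combining this with Lemma 1 gives a faster algorithm that needs only univariate root finding.

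**Theorem 3** *For $k=2$, $\mathrm{mindisc}_\beta$ can be calculated exactly in time $O(n^2\log n\cdot L^2)$, by evaluating $F$ at $O(n^2)$ points obtained from equations of degree at most $9$.*

**Proof** By the cited theorem, it suffices to minimize $F$ on $O(n)$ segments of $[0,1]^2$, on each of which $b$ is an affine function of $a$. Fix such a segment and restrict $\mathcal P$ to it. Ignoring polynomials that vanish identically, each $\mathcal P_g$ has $O(1)$ roots.

Sort all these roots and traverse them in order. The basis $I(g)$ can change only upon reaching or leaving a root of $\mathcal P_g$. The sums $h_{\sigma,I}$ can thus be maintained using $O(n)$ updates in total. This provides Eq. (3) at every root, at the end points, and on every open interval between them.

A nonsingular basis has two columns with one true label and one column with the other. Its determinant is therefore, up to sign, one of $1,a,1-a,b,1-b$. Since each $Q_I$ has degree at most two, on each interval $F$ is a polynomial of degree at most two plus at most four simple poles. The numerator of its derivative has degree at most $9$.

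If this numerator is nonzero, its roots include every minimizer inside the interval. Otherwise $F$ is constant on the interval, and by lower semicontinuity an end point is at least as good. So each segment contributes $O(n)$ candidates, and by Fact B it takes time $O(n\log n\cdot L^2)$. $\blacksquare$

**Irrational candidates are necessary.** Let $\beta=1$ and take three regions with

$$
w=\tfrac1{26}(24,1,1),\qquad \pi^1=(\tfrac12,\tfrac12,1),\qquad \hat p^1=(\tfrac34,\tfrac78,\tfrac34).
$$

Put $x=1-a$ and $u_g=1-\rho_g/w_g$, so that $26F=24u_1+u_2+u_3$. Let $\zeta=|x+b-\frac12|$. By Eq. (2), $u_1\ge\zeta/2$, and $u_1=0$ if $\zeta=0$.

We can reach the segment $x+b=\frac12$ by changing each entry of $B$ by at most $\zeta$. After this change, a feasible $m$ for $\rho_g$ becomes feasible again when divided by $1+\zeta/\min_z\hat p_g^z$. Thus $u_2+u_3$ increases by at most $8\zeta+4\zeta$, and $F$ does not increase. On the segment,

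$$
26F=\frac1{8\max\{x,b\}}+1-\min\Big\{\frac1{4b},\frac3{4(1-b)}\Big\}.
$$

For $b\ge\frac14$, this is $1-\frac1{8b}\ge\frac12$. For $x\ge\frac14$, it is $1+\frac1{8x}-\frac3{4x+2}$, which is minimized at $x=(1+\sqrt6)/10$ with value $(2\sqrt6-3)/4<\frac12$. Hence $\mathrm{mindisc}_1=(2\sqrt6-3)/104$. Since $F$ is rational at rational baselines, no rational baseline is optimal.

## 5. Lower-bounding the running time

The Exponential Time Hypothesis (ETH) states that, for some $\delta'>0$, 3-SAT on $s$ variables cannot be decided in time $O(2^{\delta's})$. Under this hypothesis, the exponent in Theorem 2 has the right order.

**Theorem 4** *Assume ETH. There are constants $c>0$ and $k_0$ such that the following holds for every $k\ge k_0$ and every rational $\beta\in(0,1]$. No algorithm decides whether $\mathrm{mindisc}_\beta\le\theta$, given Inputs with $k$ labels and a rational $\theta\in[0,1]$ with denominator at most $2^L$, in time $O(n^{ck^2}2^{cL})$. This holds even if every region but one contains a single true label.*

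The factor $2^{cL}$ covers any polynomial dependence on $L$. The proof is in Appendix B. It uses regions with a single true label, whose tables are determined by the Inputs, to force $\Theta(k^2)$ baseline entries into prescribed finite sets with prescribed row sums. One additional region then prescribes the column sums.

This additional region is essential. Without it, $F$ is a sum of functions of the separate rows of $B$. The proof of Theorem 2 then applies to each row with $k-1$ variables, and gives time $O_k(n^kL^2)$.

## 6. Bounding the minimal discrepancy using linear programs

When some labels are rare, $\mathrm{mindisc}_\beta$ can be very small, and a relative guarantee is more useful than an additive tolerance. In this section, $k$ is part of the input and $\mathrm{OPT}:=\mathrm{mindisc}_\beta$.

**Theorem 5** *One linear program decides whether $\mathrm{OPT}=0$. If $\mathrm{OPT}>0$, then:*

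1. *In time polynomial in $n,k,L$, one can find $V$ with $V\le\mathrm{OPT}\le2(k^2+1)V$.*
2. *For $\epsilon\in(0,1]$, one can find $U$ with $U/(1+\epsilon)\le\mathrm{OPT}\le U$ by solving at most*
$$
\Big(\frac C\epsilon\log\frac{k}{\epsilon\,\mathrm{OPT}}\Big)^{k^2}
$$
*linear programs of size polynomial in $n,k,L,1/\epsilon$, where $C$ is an absolute constant.*

**Proof** Let $e_g^{yz}:=\max\{0,\ \mu_g^yB^{yz}-J_g^{yz}\}$. This is a convex piecewise-linear function of $(B,J)$, which vanishes if $B^{yz}=0$. Optimizing $m$ in Eq. (1) shows that $\mathrm{OPT}$ is the minimum, over baselines and consistent tables, of

$$
H(B,J):=\beta\sum_{g,y}\max_z\frac{e_g^{yz}}{B^{yz}}+(1-\beta)\,\mathrm{error}(J),
$$

where $0/0:=0$.

For the first part, consider the following constraints on a baseline and consistent tables:

$$
\beta\sum_ge_g^{yz}\le\theta B^{yz}\ \text{ for all }y,z,\qquad(1-\beta)\,\mathrm{error}(J)\le\theta. \tag{4}
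$$

For a fixed $\theta\ge0$, this is a linear feasibility problem. If $\theta\ge\mathrm{OPT}$, an optimal solution satisfies it. Conversely, bounding each maximum by a sum shows that any solution has $H\le(k^2+1)\theta$. In particular, Eq. (4) is feasible for $\theta=0$ exactly when $\mathrm{OPT}=0$.

If $\mathrm{OPT}>0$, let $V$ be the first of $\frac12,\frac14,\ldots$ for which Eq. (4) is infeasible. Since $\theta=1$ is feasible, so is $\theta=2V$. Thus $V<\mathrm{OPT}\le2(k^2+1)V$, and the number of steps is $O(\log(k/\mathrm{OPT}))$.

To bound this number, replace every denominator in $H$ by $1$. This gives a linear program whose value is at most $\mathrm{OPT}$. Its value is positive, since a solution of value zero would also have $H=0$. The value of a linear program has polynomial bit length, so $\log(1/\mathrm{OPT})$ is polynomial in $n,k,L$.

For the second part, let $\gamma=1/\lceil3/\epsilon\rceil$ and $\tau=\gamma V/k$. Take an optimal $(B,J,m)$. In each row $y$ of $B$, set the entries smaller than $\tau$ to zero, and let $\ell_y\le\gamma V<1$ be their former sum. Divide the row by $1-\ell_y$ and multiply each $m_g^y$ by $1-\ell_y$. The solution remains feasible, and its cost increases by at most $\gamma V$. Hence some solution of cost at most $(1+\gamma)\mathrm{OPT}$ has all its baseline entries in $\{0\}\cup[\tau,1]$.

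Cover this set by $\{0\}$ and the intervals $[t,(1+\gamma)t]$ for $t=\tau(1+\gamma)^i\le1$, $i\ge0$. For each choice of one such set per entry, constrain $B$ accordingly. In $H$, replace the ratios of zero entries by $0$, and replace every other denominator by the lower end of its interval. The resulting objective lies between $H$ and $(1+\gamma)H$, and minimizing it is a linear program.

The least value $U$ of these programs satisfies $\mathrm{OPT}\le U\le(1+\gamma)^2\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$. There are $O(\gamma^{-1}\log(1/\tau))$ choices per entry, which gives the stated count. $\blacksquare$

The factor in the first part must grow with $k$, unless $\mathrm P=\mathrm{NP}$. The following is proved in Appendix C.

**Proposition 6** *For every constant $\epsilon\in(0,1)$, approximating $\mathrm{mindisc}_1$ within a factor of $2^{\log^{1-\epsilon}k}$ is NP-hard.*

## 7. Discussion

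For any fixed number of labels, the strongest lower bound on discrepancy that label proportions support can be calculated in polynomial time. Under ETH, the best exponent of the number of regions is $\Theta(k^2)$, and a single unknown confusion matrix suffices to force this order.

These are worst-case guarantees, and we have not evaluated the algorithms empirically. The constants in Theorem 2 grow rapidly with $k$, so Theorem 3 and the first part of Theorem 5 are the most suitable for implementation. The constant in the optimal exponent remains open, as does the best polynomial-time approximation factor for growing $k$.

## Appendix A. Proof of Theorem 2

We first bound the number of candidates from a single piece.

**Lemma 7** *The set $K_\sigma$ has $O_k(1)$ elements. Given $\sigma$, they can be calculated in time $O_k(nL^2)$.*

**Proof** The polynomials of degree at most $2k$ in $d$ variables form a vector space of dimension $O_k(1)$. We may therefore replace the equations defining $Z_\sigma$ by a maximal linearly independent subset, of size $O_k(1)$. This takes $O_k(n)$ rank tests of bounded size.

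The number of sets $I$ is also $O_k(1)$. Thus, after clearing denominators, membership in $Z_\sigma$ and the order on $Z_\sigma$ are expressed by formulas whose size and degrees depend only on $k$. Their coefficients have $O_k(L)$ bits, because the sums $h_{\sigma,I}$ share the denominator of the input. The same holds for the formula defining $K_\sigma$, in which $\preceq$ denotes this order:

$$
B\in Z_\sigma\ \wedge\ \exists r>0\ \forall B'\ \big[(B'\in Z_\sigma\wedge\|B'-B\|^2<r)\Rightarrow B\preceq B'\big].
$$

Every point of $K_\sigma$ is the least point of $Z_\sigma\cap O$ for some open ball $O$ with rational center and radius. The order is total, so each ball accounts for at most one point. Hence $K_\sigma$ is countable, and its connected components are single points. By Fact B, there are $O_k(1)$ of them, and all can be calculated in time $O_k(L^2)$. $\blacksquare$

**Proof** [of Theorem 2] The minimizers of $F$ form a nonempty compact set, so there is a lexicographically first minimizer $B^*$. Let $\sigma$ be its sign vector.

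The polynomials of $\mathcal P$ that are nonzero at $B^*$ keep their signs in some ball $O$ around $B^*$. The others vanish on $Z_\sigma$. Hence $Z_\sigma\cap O\subseteq S_\sigma\subseteq\mathcal M_\Delta$, and by Lemma 1, $R_\sigma=F$ on this set. It follows that $B^*$ is the least point of $Z_\sigma\cap O$. Thus $B^*\in K_\sigma\cap S_\sigma\subseteq\mathrm{Cand}$. Every candidate is a baseline, which proves the equality in the theorem.

By Fact A, there are $O_k(n^d)$ sign vectors, and they can be listed in time $O_k(n^{d+1}L^2)$. Those realized on $\mathcal M_\Delta$ are identified by the signs of the entries of $B$. For each of them, Lemmas 1 and 7 provide $R_\sigma$ and $O_k(1)$ points in time $O_k(nL^2)$. Testing whether a point lies in $S_\sigma$ takes $O_k(n)$ sign evaluations. By Fact B, each sign evaluation, and each comparison of two candidate values, takes time $O_k(L^2)$. Summing gives the stated bounds. $\blacksquare$

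## Appendix B. Proof of Theorem 4

The *incidence graph* of a CNF formula joins each clause to its variables. ETH implies that for some $\delta>0$, satisfiability cannot be decided in time $O(2^{\delta s})$ for formulas whose incidence graph has $s$ nodes and maximum degree three. This follows from the sparsification lemma (Impagliazzo et al., 2001), which allows measuring 3-SAT instances by their number of clauses, by replacing the occurrences of each variable with copies joined in a cycle of implications.

Fix an integer $\kappa\ge7$ and such a formula, with $s\ge\kappa^2$ and no empty clause. Number the edges $1,\ldots,E$, where $E\le3s/2$. Set $\lambda:=1/(2\kappa)$ and $\Gamma:=\kappa2^{E+2}$. The first lemma turns the formula into a problem of filling a table.

**Lemma 8** *In time $2^{300s/\kappa^2}\mathrm{poly}(s)$, one can construct nonempty sets $T_{ij}\subset(0,\lambda)$ for $i,j\in[\kappa]$, each of at most $2^{300s/\kappa^2}$ multiples of $1/\Gamma$, with the following property. The formula is satisfiable if and only if there are $t_{ij}\in T_{ij}$ all of whose row sums and column sums equal $1/4$.*

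**Proof** We first give each node $v$ a *home cell* $(\mathrm{row}(v),\mathrm{col}(v))\in[\kappa]^2$, so that adjacent nodes differ in both coordinates.

Assign rows one node at a time. Avoid the rows of neighbors and the rows that already have at least $2s/\kappa$ nodes. At most $3+\kappa/2<\kappa$ rows are excluded, and each row ends with at most $3s/\kappa$ nodes.

Say that $v$ *touches* row $i$ if $v$ or one of its neighbors is in row $i$. Each node touches at most four rows, and each row is touched by at most $12s/\kappa$ nodes. Now assign columns one node at a time. The *load* of cell $(i,j)$ is the number of nodes assigned to column $j$ that touch row $i$. Call a cell *full* if its load is at least $96s/\kappa^2$, so that each row has at most $\kappa/8$ full cells.

When placing $v$, avoid the columns of its neighbors and the columns of full cells in rows that $v$ touches. Again at most $3+\kappa/2<\kappa$ choices are excluded. All final loads are at most $97s/\kappa^2$.

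An edge $e=\{u,v\}$ has four distinct *corners*, the cells in $\{\mathrm{row}(u),\mathrm{row}(v)\}\times\{\mathrm{col}(u),\mathrm{col}(v)\}$. Set $\chi_e=+1$ at the two home cells and $\chi_e=-1$ at the other two corners. If a cell is a corner of $e$, then an end point of $e$ is counted in its load. Thus each cell is a corner of at most $291s/\kappa^2$ edges.

A *local assignment* of a cell chooses a bit $\xi_e$ for each edge that has this cell as a corner. It is *admissible* if it meets two conditions:

- For each variable whose home is this cell, the bits on its edges are equal.
- For each clause whose home is this cell, the bits on its edges, read as values of its variables, satisfy it.

Nodes with the same home are not adjacent, so admissible assignments exist. Let $T_{ij}$ consist of the numbers

$$
\frac1{4\kappa}+\frac1\Gamma\sum_e\chi_e(i,j)\,\xi_e\,2^{e-1}
$$

over the admissible assignments of $(i,j)$. These numbers lie in $(0,\lambda)$, since $\sum_e2^{e-1}<2^E=\Gamma/(4\kappa)$.

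Choose an admissible assignment for every cell. A row that contains corners of $e$ contains exactly one of each sign. The row sum is thus $\frac14+\Gamma^{-1}\sum_e\varepsilon_e2^{e-1}$, where $\varepsilon_e\in\{-1,0,1\}$ is the difference between the two copies of $\xi_e$. This equals $\frac14$ if and only if every $\varepsilon_e$ is zero, because the largest nonzero term would dominate the others. The same holds for columns.

Hence all sums equal $\frac14$ if and only if the four copies of each bit agree. By admissibility, such a choice exists exactly when the formula is satisfiable. $\blacksquare$

The next lemma lets us restrict a baseline entry to a finite set. We use the convention $t/0=\infty$.

**Lemma 9** *Let $T=\{t_1<\dots<t_N\}\subset(0,\lambda)$ be nonempty. Put $t_0=0$, $t_{N+1}=2\lambda-t_N$, and $\omega_T(t_l)=t_{l+1}-t_{l-1}>0$. Then for $x\in[0,\lambda]$,*

$$
\psi_T(x):=\sum_{t\in T}\omega_T(t)\min\{1,t/x\}\le2\lambda-x,
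$$

*with equality if and only if $x\in T$.*

**Proof** For $0\le l\le N$, telescoping gives

$$
\sum_{1\le j\le l}\omega_T(t_j)t_j=t_lt_{l+1},\qquad\sum_{l<j\le N}\omega_T(t_j)=2\lambda-t_l-t_{l+1}.
$$

So $\psi_T(0)=2\lambda-t_1<2\lambda$. For a positive $x\in[t_l,t_{l+1}]$,

$$
\psi_T(x)=2\lambda-x-\frac{(x-t_l)(t_{l+1}-x)}x .
$$

The claim follows since $t_{N+1}>\lambda$. $\blacksquare$

**Proof** [of Theorem 4] Let $\kappa=\lfloor(k-1)/2\rfloor$, and select distinct labels $y_1,\ldots,y_\kappa,z_0,\ldots,z_\kappa$. Only the $y_i$ will occur as true labels, and only the $z_j$ as predictions, so the error is always $1$. We specify unnormalized masses, with total $W$. With $\rho_g$ calculated from these masses,

$$
F(B)=1-\frac\beta W\sum_g\rho_g(B).
$$

For each $i\in[\kappa]$, create the following regions, in which every true label is $y_i$. Their predicted masses on $(z_0,\ldots,z_\kappa)$ are:

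- One region with $\nu=\frac12(1,\lambda,\ldots,\lambda)$.
- For each $j\in[\kappa]$ and $t\in T_{ij}$, one region with $\nu=\omega_{T_{ij}}(t)\,(1,\lambda,\ldots,t,\ldots,\lambda)$, where $t$ is in coordinate $z_j$.

Add one mixed region $*$, with true mass $\frac54$ on each $y_i$ and predicted masses $(\kappa,\frac14,\ldots,\frac14)$.

Let $\Phi_i(B)$ be the total retained mass of the regions whose only true label is $y_i$. Each of them retains $\min_z\nu^z/B^{y_iz}$, where $z$ ranges over the support of row $y_i$. If this support includes a label other than the $z_j$, then $\Phi_i=0$.

Otherwise, rescale the row to a vector $(b_0,\ldots,b_\kappa)$ with $\max\{b_0,b_1/\lambda,\ldots,b_\kappa/\lambda\}=1$, and let $S=\sum_{j\ge1}b_j$. The first region retains $(b_0+S)/2$. Since $t<\lambda$, the region of $(j,t)$ retains $(b_0+S)\,\omega_{T_{ij}}(t)\min\{1,t/b_j\}$. By Lemma 9 and $2\lambda\kappa=1$,

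$$
\Phi_i=(b_0+S)\Big(\frac12+\sum_{j=1}^\kappa\psi_{T_{ij}}(b_j)\Big)\le(1+S)\Big(\frac32-S\Big)=\frac{25}{16}-\Big(S-\frac14\Big)^2 .
$$

Thus $\Phi_i\le\frac{25}{16}$. Equality holds if and only if row $y_i$ equals $\frac45(1,t_{i1},\ldots,t_{i\kappa})$ for some $t_{ij}\in T_{ij}$ with $\sum_jt_{ij}=\frac14$.

The mixed region retains at most its mass, $5\kappa/4$. If all rows $y_i$ have the form above, then by Eq. (2) it retains its entire mass if and only if $\sum_it_{ij}=\frac14$ for every $j$. By Lemma 8, the formula is therefore satisfiable if and only if

$$
\mathrm{mindisc}_\beta\le\theta:=1-\frac{45\beta\kappa}{16W}.
$$

It remains to bound the size of the instance. We have $n\le1+\kappa+\kappa^22^{300s/\kappa^2}$. All masses are multiples of $\Gamma^{-2}$, and $W\le4\kappa$ because $\sum_t\omega_{T_{ij}}(t)\le2\lambda$. After normalizing, we may therefore take $L\le3s+O_{k,\beta}(1)$, which also covers $\theta$. Since $k\le3\kappa$,

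$$
n^{ck^2}2^{cL}=O_{k,\beta}(2^{2703cs}).
$$

Take $c=\delta/3000$, and take $k_0$ large enough that $\kappa\ge7$ and $300/\kappa^2<\delta$ for all $k\ge k_0$. The construction, followed by the assumed algorithm, would then decide satisfiability in time $O(2^{\delta s})$, a contradiction. $\blacksquare$

## Appendix C. Proof of Proposition 6

**Proof** [of Proposition 6] Consider a monotone formula $\bigwedge_e\bigvee_{i\in A_e}\bigwedge_{r\in C_i}u_r$ of size $s$. Let $\mathrm{opt}$ be the least number of true variables in a satisfying assignment. Dinur and Safra (2004) show that approximating $\mathrm{opt}$ within $2^{\log^{1-\epsilon}s}$ is NP-hard for every constant $\epsilon>0$.

Use two predicted labels $z_0,z_1$. Use a separate true label $\ell$ for each variable $r$, term $i$, pair $(i,r)$ with $r\in C_i$, and disjunction $e$. Then $k=O(s)$. Write $x_\ell:=B^{\ell z_1}$, and call $w_g-\rho_g$ the *cost* of region $g$, again with unnormalized masses of total $W$.

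For each variable $r$, create a region of mass $1$ with true label $r$ and predicted label $z_1$. Its cost is $0$ if $x_r=1$, and $1$ otherwise. Next, consider the equations

$$
x_i+x_r+x_{(i,r)}=1\quad(r\in C_i),\qquad\sum_{i\in A_e}x_i+s\,x_e=s+1\quad(\text{all }e).
$$

For each equation $\sum_\ell a_\ell x_\ell=b$, create a region with true masses $4s^2a_\ell$, predicted mass $4s^2b$ on $z_1$, and the remaining predicted mass on $z_0$. By Eq. (2), its cost is at least $4s^2|\sum_\ell a_\ell x_\ell-b|$. Its cost is zero if the equation holds and the rows of $B$ are supported on $\{z_0,z_1\}$.

Given an optimal assignment, set $x_r=0$ for true variables and $x_r=1$ for false ones. Set $x_i=1$ for satisfied terms and $x_i=0$ for the others. The equations then determine values $x_{(i,r)},x_e\in[0,1]$. Placing the rest of each row on $z_0$ gives a baseline of total cost $\mathrm{opt}\le s$.

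Conversely, an optimal baseline has total cost at most $s$, so it violates each equation by at most $1/(4s)$. For every $e$, we get $\sum_{i\in A_e}x_i\ge3/4$, and so $x_i\ge3/(4s)$ for some $i\in A_e$. This forces $x_r<1$ for all $r\in C_i$. Hence setting the variables with $x_r<1$ to true satisfies the formula, and the total cost is at least $\mathrm{opt}$.

Thus $W\cdot\mathrm{mindisc}_1=\mathrm{opt}$. Since $k=O(s)$, the claim follows from the cited result with $\epsilon/2$ in place of $\epsilon$. $\blacksquare$
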